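# The Optimal First-Order Rate for Maximum Likelihood over Density Matrices Is $T^{-4/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-likelihood learning of a quantum state minimizes an average of logarithmic losses over $d\times d$ density matrices. This objective is neither Lipschitz nor smooth. The best published first-order guarantee that is independent of the data and logarithmic in $d$ is $O(\log d/T)$ after $T$ gradients, and acceleration has been posed as an open direction. We determine how much acceleration is possible. We propose a method that reaches accuracy $\varepsilon$ on every instance with $O((\varepsilon^{-3/4}+\log d)\log^2(d/\varepsilon))$ gradients. We then prove that every deterministic first-order method has error $\Omega(T^{-4/3})$ on some instance whose dimension is polynomial in $T$. Hence the optimal exponent is $4/3$, and the rate $1/T^2$ of smooth convex optimization is unattainable. We also extend the lower bound to randomized methods whose oracle has arbitrarily small inverse-polynomial error.

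## 1 Introduction

The subject of this paper is the convex problem

$$
f_\star:=\min_{X\in\mathcal D_d} f(X),\qquad f(X):=-\sum_{i=1}^n w_i\log\operatorname{tr}(A_iX). \tag{1}
$$

Here $\mathcal D_d$ is the set of Hermitian positive semidefinite (PSD) $d\times d$ matrices of trace one, the $A_i$ are nonzero PSD matrices, and the weights $w_i>0$ sum to one. Its main instances are the following (see [20, 23]).

- **Quantum state tomography.** The $A_i$ are measurement operators, the $w_i$ are observed frequencies, and the minimizer is the maximum-likelihood state [13].
- **Permanents.** With rank-one $A_i$, Problem (1) is a relaxation of the permanent of a PSD matrix [22].
- **Classical likelihoods.** With diagonal $A_i$, it covers mixture weights, Poisson inverse problems and log-optimal portfolios [8].

The derivatives of $f$ can blow up at the boundary of $\mathcal D_d$, so the usual rates of gradient methods do not apply. The diluted fixed-point iteration [17] and accelerated projected gradient [19] are widely used, but come with no rate that is uniform over the data. The Bregman gradient method [3] needs $\widetilde O(d/\varepsilon)$ iterations, and Frank–Wolfe needs $\widetilde O(n/\varepsilon)$ for uniform weights [24].

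Lin, Cheng and Li [14] removed the polynomial factors in $d$ and $n$ with a matrix version of Cover's method, which needs $O(\log d/\varepsilon)$ gradients. Zhao [23] extended this bound to symmetric cones, and Chu and Li [6] study such multiplicative methods through mirror descent. Tsai, Cheng and Li [20] gave a stochastic method that uses $\widetilde O(d/\varepsilon^2)$ sampled gradients. They named accelerated methods for (1) as a direction for further research.

General theory does not decide the question. Relative smoothness alone does not permit acceleration [11]. On the other hand, nonnegative data can permit it, as Diakonikolas and Kornowski [9] recently showed for packing and covering linear programs.

**Contributions:** We find the first-order complexity of Problem (1) in high dimension, up to logarithmic factors.

- We give a deterministic method that needs $O((\varepsilon^{-3/4}+\log d)\log^2(d/\varepsilon))$ gradients, with no dependence on $n$, the $w_i$ or the $A_i$ (Theorem 1).
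- We prove that every deterministic method with $T$ exact value and gradient queries has error at least $2^{-21}T^{-4/3}$ on an instance with $d=O(T^{10})$ (Theorem 2). Thus no guarantee of the form $d^{o(1)}T^{-c}$ with $c>4/3$ is possible.
- We extend the lower bound to randomized methods with a slightly inexact oracle (Theorem 3).

## 2 Preliminaries

We assume $d\ge2$. For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\preceq$ is the Loewner order. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. We regard $\mathbb C^{d\times d}$ as a real Euclidean space with inner product $\operatorname{Re}\operatorname{tr}(U^*V)$.

A *first-order oracle* receives $X$ and returns $f(X)$ and

$$
G(X):=-\nabla f(X)=\sum_i \frac{w_iA_i}{\langle A_i,X\rangle}.
$$

Since $f(cX)=f(X)-\log c$ and $G(cX)=G(X)/c$, queries may be normalized to lie in $\mathcal D_d$. A *first-order method* accesses the $A_i$ only through this oracle, and is otherwise unrestricted.

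The function $u\mapsto1/u$ is decreasing and convex, and $A_i\preceq(\operatorname{tr}A_i)I$. So for positive definite arguments,

$$
X\preceq X'\Rightarrow G(X')\preceq G(X),\qquad G\Big(\frac1m\sum_{k=1}^mX_k\Big)\preceq\frac1m\sum_{k=1}^mG(X_k),\qquad G(I)\preceq I. \tag{2}
$$

To remove the trace constraint, we use the convex function

$$
\phi(X):=\operatorname{tr}X+f(X)-1-f_\star=\Big[f\Big(\frac X{\operatorname{tr}X}\Big)-f_\star\Big]+\big[\operatorname{tr}X-1-\log\operatorname{tr}X\big]. \tag{3}
$$

Both brackets are nonnegative, and $\nabla\phi=I-G$. Fix a minimizer $X_\star$ of (1). Then $\phi(X_\star)=0$, and $\phi(I)\le d$ because $I\succeq X_\star$.

For $Y\succ0$, let

$$
\Psi(Y):=\operatorname{tr}X_\star(\log X_\star-\log Y)+\operatorname{tr}Y-1 .
$$

The relative entropy of $X_\star$ with respect to $Y/\operatorname{tr}Y$ is nonnegative, so $\Psi(Y)\ge\operatorname{tr}Y-1-\log\operatorname{tr}Y$. We therefore have

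$$
\Psi(Y)\ge0,\qquad \operatorname{tr}Y\le2\Psi(Y)+2,\qquad \Psi(I/d)\le\log d. \tag{4}
$$

We also use the Golden–Thompson inequality: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for Hermitian $A,B$.

## 3 Factored Multiplicative Weights with Momentum

Algorithm 1 runs $S$ epochs of $m$ steps. It keeps a snapshot $\widetilde X$, which is fixed during an epoch, and an auxiliary matrix $Y$.

> **Algorithm 1**
>
> **Input:** the number of epochs $S\ge s_0:=\lceil\log_2d\rceil$.
>
> **Initialize:** $\widetilde X^0=I$ and $Y^0_m=I/d$, with the parameters of Section 3.2.
>
> **For** $s=1,\dots,S$:
>
> 1. Set $Y^s_0=Y^{s-1}_m$.
> 2. **For** $k=1,\dots,m$:
>    - Set $V=(Y^s_{k-1})^{1/2}$.
>    - Obtain $U$ by $\ell_s$ iterations of (9) on the function $h$ in (5), starting at $V$, with $L=L_s$.
>    - Set $X^s_k=(1-\theta_s)\widetilde X^{s-1}+\theta_sUU^*$.
>    - Set $Y^s_k=\exp\big(\log Y^s_{k-1}+\eta_s(G(X^s_k)-I)\big)+\delta I$.
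> 3. Set $\widetilde X^s=\frac1m\sum_{k=1}^mX^s_k$.
>
> **Output:** $\widehat X=\widetilde X^S/\operatorname{tr}\widetilde X^S$.

### 3.1 Momentum and the Factored Subproblem

The pull toward a snapshot is Allen-Zhu's Katyusha momentum [1]. We use the one-weight form of Shang et al. [18], with their averaged snapshot and their type of epoch recursion. The update of $Y$ is matrix multiplicative weights [2, 21] with a fixed-share floor [12].

A direct combination of these techniques would mix $Y$ itself into the snapshot. However, a small rotation of $Y$ can multiply some $\langle A_i,Y\rangle$ by a huge factor. We therefore mix in a corrected matrix $UU^*$, where $U\in\mathbb C^{d\times d}$ approximately minimizes

$$
h(U):=\frac{\eta_s}{\theta_s}\,\phi\big(X(U)\big)+\|U-V\|_F^2,\qquad X(U):=(1-\theta_s)\widetilde X^{s-1}+\theta_sUU^*. \tag{5}
$$

Its gradient costs one oracle call:

$$
\nabla h(U)=2\big[(I+R(U))U-V\big],\qquad R(U):=\eta_s\big(I-G(X(U))\big). \tag{6}
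$$

This is a contracted proximal step [10] in Burer–Monteiro variables [4]. As in [5], the proximal term absorbs a bounded amount of negative curvature. Here the snapshot bounds that curvature on all of $\mathbb C^{d\times d}$. The correction also pays for the second-order regret term of multiplicative weights, which allows step sizes of order $1/\theta_s$.

### 3.2 Momentum Weight and Step Size

We set

$$
(\theta_s,\eta_s)=\begin{cases}\big(\tfrac12,\;2^{s-s_0-2}\big),&0\le s\le s_0,\\[3pt]\big(\tfrac2{s-s_0+4},\;\tfrac{s-s_0+4}{16}\big),&s\ge s_0,\end{cases}\qquad a_s:=\frac{\eta_s}{\theta_s}.
$$

Then $a_0\le1/(2d)$, and for $s\ge1$,

$$
\theta_s\le\tfrac12,\qquad\eta_s\theta_s\le\tfrac18,\qquad\eta_s\le2\eta_{s-1},\qquad(1-\theta_s)a_s\le a_{s-1}. \tag{7}
$$

The remaining parameters are

$$
m=\max\{400,\lceil32\log(3dS)\rceil\},\quad\delta=\frac1{dmS},\quad L_s=4\eta_s+3,\quad\ell_s=\big\lceil\sqrt{L_s}\log(3m^2SL_s^2)\big\rceil .
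$$

### 3.3 Complexity per Step

A step in epoch $s$ uses $\ell_s+1$ gradients, $O(\ell_s)$ matrix products and $O(1)$ eigendecompositions. A gradient costs $O(nd^2)$ operations for dense data. Thus the work per gradient is at most a constant times that of [14]. As in that work, arithmetic is exact.

## 4 Convergence Analysis

The analysis maintains the following condition on the snapshots:

$$
\eta_s\big(G(\widetilde X^s)-I\big)\preceq\tfrac1{16}I. \tag{$\mathrm C_s$}
$$

The key intermediate result describes one step.

**Lemma 1.** *Suppose that $(\mathrm C_{s-1})$ holds and $\operatorname{tr}Y^s_{k-1}\le3m$. Then*

$$
a_s\phi(X^s_k)+\Psi(Y^s_k)\le a_{s-1}\phi(\widetilde X^{s-1})+\Psi(Y^s_{k-1})+\frac2{mS}. \tag{8}
$$

Its proof is in the Appendix and relies on the next two lemmas.

**Lemma 2 (Conditioning).** *Under $(\mathrm C_{s-1})$, we have $R(U)\succeq-\frac12I$ for every $U$. Moreover, $h$ is $1$-strongly convex and $L_s$-smooth on $\mathbb C^{d\times d}$.*

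*Proof.* Write $X=X(U)$. Since $X\succeq(1-\theta_s)\widetilde X^{s-1}$, (2) and (7) give

$$
\eta_s(G(X)-I)\preceq\frac{\eta_s(G(\widetilde X^{s-1})-I)+\eta_s\theta_sI}{1-\theta_s}\preceq2\Big(\frac18+\frac18\Big)I=\frac12I .
$$

The second derivative of $h$ at $U$ in a direction $\Delta$ is

$$
2\|\Delta\|_F^2+2\langle R(U),\Delta\Delta^*\rangle+\eta_s\theta_s\sum_iw_i\frac{\langle A_i,\Delta U^*+U\Delta^*\rangle^2}{\langle A_i,X\rangle^2}.
$$

The last term is nonnegative, so the total is at least $\|\Delta\|_F^2$. By Cauchy–Schwarz,

$$
\theta_s\langle A_i,\Delta U^*+U\Delta^*\rangle^2\le4\theta_s\langle A_i,UU^*\rangle\langle A_i,\Delta\Delta^*\rangle\le4\langle A_i,X\rangle\langle A_i,\Delta\Delta^*\rangle .
$$

So the last term is at most $4\eta_s\langle G(X),\Delta\Delta^*\rangle$. The total is then at most

$$
2\|\Delta\|_F^2+2\eta_s\langle I+G(X),\Delta\Delta^*\rangle\le(4\eta_s+3)\|\Delta\|_F^2 .\qquad\blacksquare
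$$

**Lemma 3 (Accelerated gradient, [16, Section 2.2]).** *Let $h$ be $1$-strongly convex and $L$-smooth, with minimizer $U_\star$. Starting from $U_0=W_0=V$, let*

$$
U_{l+1}=W_l-\frac1L\nabla h(W_l),\qquad W_{l+1}=U_{l+1}+\frac{\sqrt L-1}{\sqrt L+1}(U_{l+1}-U_l). \tag{9}
$$

*Then $h(U_l)-h(U_\star)\le L\|V-U_\star\|_F^2\,e^{-l/\sqrt L}$.*

We can now prove the upper bound. The verification of $(\mathrm C_s)$ below uses the averaging and telescoping argument of [7, 14].

**Theorem 1 (Upper Bound).** *On every instance of (1), Algorithm 1 satisfies*

$$
f(\widehat X)-f_\star\le\frac{32}{(S-s_0+4)^2}.
$$

*In particular, for $\varepsilon\in(0,1]$ and $S=s_0+\lceil\sqrt{32/\varepsilon}\rceil$, it reaches accuracy $\varepsilon$ with*

$$
O\big((\varepsilon^{-3/4}+\log d)\log^2(d/\varepsilon)\big)
$$

*oracle calls.*

*Proof.* Let $\Phi_s:=ma_s\phi(\widetilde X^s)+\Psi(Y^s_m)$. By (4) and $a_0\phi(I)\le1/2$,

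$$
\Phi_0\le m/2+\log d\le m-2 .
$$

We prove by induction that $(\mathrm C_s)$ holds and that $\Phi_s\le\Phi_0+2s/S$. The case $s=0$ follows from $G(I)\preceq I$.

Assume both claims for $s-1$. Suppose that (8) holds for the first $k$ steps of epoch $s$, where $0\le k\le m$. Summing these inequalities gives

$$
a_s\sum_{l=1}^k\phi(X^s_l)+\Psi(Y^s_k)\le\Phi_{s-1}+\frac{2k}{mS}\le m. \tag{10}
$$

By (4), $\operatorname{tr}Y^s_k\le3m$, so Lemma 1 applies to the next step. Hence (10) holds for all $k\le m$. Taking $k=m$ and using the convexity of $\phi$ yields $\Phi_s\le\Phi_{s-1}+2/S$.

Adding $\delta I$ can only increase a matrix logarithm, so

$$
\eta_s(G(X^s_k)-I)\preceq\log Y^s_k-\log Y^s_{k-1}.
$$

Average this over $k$, and use (2), $Y^s_0\succeq\delta I$ and $Y^s_m\preceq3mI$. We obtain

$$
\eta_s(G(\widetilde X^s)-I)\preceq\frac{\log(3m/\delta)}mI=\frac{\log(3dS)+2\log m}mI\preceq\frac1{16}I,
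$$

because $\log(3dS)\le m/32$, and $2\log m\le m/32$ for $m\ge400$. This completes the induction.

By (3), the error is at most $\phi(\widetilde X^S)\le\Phi_S/(ma_S)\le1/a_S$, which is the stated bound.

For the given $S$, we have $m=O(\log(d/\varepsilon))$ and $\ell_s=O(\sqrt{L_s}\log(d/\varepsilon))$. In the first $s_0$ epochs $L_s\le4$. In the remaining $O(\varepsilon^{-1/2})$ epochs $L_s=O(\varepsilon^{-1/2})$. Summing $m(\ell_s+1)$ over $s$ gives the number of calls. $\blacksquare$

The count is a product of $\widetilde O(\varepsilon^{-1/2})$ momentum steps and $\widetilde O(\varepsilon^{-1/4})$ gradients per subproblem. The next section shows that this product cannot be reduced by a polynomial factor.

## 5 Lower Bounds

We use a resisting oracle [15] that builds the instance by repeatedly splitting one measurement outcome in two. Given Hermitian matrices $B_1,\dots,B_p$ and weights $w_t>0$ with $\sum_tw_t\le1/2$, define

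$$
r_t=1-\sum_{l\le t}w_l,\qquad J_0=I,\qquad A_t=J_{t-1}+\frac{B_t}{w_t},\qquad J_t=J_{t-1}-\frac{B_t}{r_t},
$$

$$
f_t(X)=-\sum_{l\le t}w_l\log\langle A_l,X\rangle-r_t\log\langle J_t,X\rangle .
$$

Note that $f_0=0$ on $\mathcal D_d$.

Let $\psi(u)=u-\log(1+u)\ge0$ for $u>-1$. Since $\sup_u\{\lambda u-\psi(u)\}=\psi(-\lambda)$ for $\lambda<1$, the first of the following bounds implies the second:

$$
\psi(u)\le u^2\quad(|u|\le\tfrac12),\qquad\qquad\psi(u)\ge\lambda|u|-\lambda^2\quad(0\le\lambda\le\tfrac12). \tag{11}
$$

**Lemma 4 (Splitting).** *Suppose that for all $t$,*

$$
\tfrac12I\preceq J_t\preceq\tfrac32I,\qquad A_t\succeq\tfrac14I. \tag{12}
$$

*Then each $f_t$ is an instance of (1), and $\sum_{l\le t}w_lA_l+r_tJ_t=I$. For $X\in\mathcal D_d$, with $\beta=\langle B_t,X\rangle$ and $\gamma=\langle J_{t-1},X\rangle$,*

$$
(f_t-f_{t-1})(X)=w_t\psi\Big(\frac\beta{w_t\gamma}\Big)+r_t\psi\Big(\frac{-\beta}{r_t\gamma}\Big), \tag{13}
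$$

$$
\nabla(f_t-f_{t-1})(X)=w_tA_t\Big(\frac1\gamma-\frac1{\gamma+\beta/w_t}\Big)+r_tJ_t\Big(\frac1\gamma-\frac1{\gamma-\beta/r_t}\Big). \tag{14}
$$

*In particular, both vanish when $\langle B_t,X\rangle=0$.*

*Proof.* Use $r_{t-1}=w_t+r_t$ and $r_{t-1}J_{t-1}=w_tA_t+r_tJ_t$, together with $\langle A_t,X\rangle=\gamma+\beta/w_t$ and $\langle J_t,X\rangle=\gamma-\beta/r_t$. In (13), the linear parts of the two $\psi$ terms cancel. $\blacksquare$

Thus split $t$ penalizes violations of the equation $\langle B_t,X\rangle=0$, and a query that satisfies the equation cannot detect the split. The next two lemmas let us make new equations hold exactly at all past queries.

**Lemma 5 (Small corrections).** *For $X_1,\dots,X_t\in\mathcal D_d$ there is a matrix $\sigma\succeq0$ with $\operatorname{tr}\sigma\le t$ that has two properties:*

1. *$X_s\preceq\sigma$ for all $s\le t$.*
2. *For every $M\succeq0$ there is a Hermitian $\Gamma$ with $\|\Gamma\|\le\langle M,\sigma\rangle$ and $\langle M-\Gamma,X_s\rangle=0$ for all $s\le t$.*

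*Proof.* Equip the real span of the $X_s$ with the trace norm. By Auerbach's lemma it has a basis $(Z_a)$ with $\|Z_a\|_1=1$ such that every $Z=\sum_ac_aZ_a$ satisfies $|c_a|\le\|Z\|_1$. Put $\sigma=\sum_a|Z_a|$. Then $\pm Z\preceq\|Z\|_1\sigma$ on the span, which gives the first property.

It follows that the functional $Z\mapsto\langle M,Z\rangle$ has norm at most $\langle M,\sigma\rangle$ on the span. By Hahn–Banach it extends to all Hermitian matrices with the same norm. The extension has the form $\langle\Gamma,\cdot\rangle$, and its norm is $\|\Gamma\|$. $\blacksquare$

**Lemma 6 (Balanced slack).** *Let $\Pi$ be the projector onto a set $\mathcal I$ of coordinates, let $\alpha\in(0,1)$, and let $X_1,\dots,X_t\in\mathcal D_d$. There is a diagonal $P$ with $0\preceq P\preceq\Pi$ and at most $\alpha|\mathcal I|+t+1$ nonzero entries, such that $\langle P-\alpha\Pi,X_s\rangle=0$ for all $s\le t$.*

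*Proof.* Add the equation $\operatorname{tr}P=\alpha|\mathcal I|$. The $t+1$ equations define a polytope in $[0,1]^{\mathcal I}$ that contains $(\alpha,\dots,\alpha)$. A vertex has at most $t+1$ fractional entries and at most $\alpha|\mathcal I|$ entries equal to one. $\blacksquare$

### 5.1 Deterministic Methods

**Theorem 2 (Lower Bound).** *There is an absolute constant $C$ such that the following holds for all $T\ge1$ and $d\ge CT^{10}$. For every deterministic first-order method that makes $T$ queries and returns $\widehat X\in\mathcal D_d$, there is an instance of (1) with $n=O(T)$ on which*

$$
f(\widehat X)-f_\star\ge2^{-21}\,T^{-4/3}.
$$

The instance nests two chains of the kind used in [16, Section 2.1]. The outer chain passes a mass of order $1/N$ through $N$ stages. In each stage, the mass enters a large block of coordinates and must leave through one of them. That coordinate is disclosed only at the end of an inner chain of length $K$.

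Losing the mass between stages costs order $1/N^2$. Leaving it on wrong coordinates costs order $1/(NK^2)$. With $K=\sqrt N$, the error therefore stays of order $N^{-2}$ for $N^{3/2}$ queries.

*Proof.* **Parameters.** Set

$$
K=\lceil T^{1/3}\rceil,\quad N=K^2,\quad p=N(K+3),\quad\alpha=\frac1{2N},\quad\zeta=\frac1{(192N)^2p},\quad b=\frac{p^2}\zeta .
$$

Let $X_1,\dots,X_T$ be the queries, and put $X_s=\widehat X$ for $T<s\le p$. Since $p\ge T+3$, we have $X_{p-1}=\widehat X$.

For each pair $(j,k)$ with $1\le j\le N$ and $0\le k\le K$, reserve a *pool* of $b$ blocks. Each block has $b$ coordinates, and all blocks are disjoint. We identify a block with the $d\times b$ matrix of its coordinate vectors.

The remaining $D$ coordinates form the *reservoir* $\mathcal I_1$. The pools occupy $N(K+1)b^2=O(K^{29})$ coordinates, so $D>2N(p+1)$ when $C$ is large enough.

**Construction.** Step $t=1,\dots,p$ takes place after $X_t$ is received. Let $\sigma_0=0$, and let $\sigma_t$ be $\sigma_{t-1}$ plus the matrix of Lemma 5 for $X_1,\dots,X_t$. Then $\sigma_t$ has both properties of that lemma, and $\operatorname{tr}\sigma_t\le p^2=\zeta b$. Consequently:

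- every pool contains a block $E$ with $\langle EE^*,\sigma_t\rangle\le\zeta$;
- every block contains a coordinate vector $v$ with $v^*\sigma_tv\le\zeta$.

Call such a choice *fresh* at step $t$.

The steps form $N$ stages of $K+3$ steps each. Put $H_0=-I/(4N)$, $c_1=K^{-1/2}$, and $c_k=1$ for $k\ge2$. Stage $j$ consists of the following steps, each of which defines a matrix $M_t$.

1. *Entry.* Choose a fresh block $E_{j,0}$ from pool $(j,0)$. Set
$$M_t=E_{j,0}E_{j,0}^*+H_{j-1}.$$
2. *Delay steps $k=1,\dots,K$.* Choose a fresh block $E_{j,k}$ from pool $(j,k)$. Set
$$M_t=(c_kE_{j,k-1}-E_{j,k})(c_kE_{j,k-1}-E_{j,k})^*.$$
3. *Filter.* Choose a standard basis vector $q_j\in\mathbb C^b$ such that $v_j=E_{j,0}q_j$ is fresh. With $Q_j=I_b-q_jq_j^*$, set
$$M_t=E_{j,K}Q_jE_{j,K}^*.$$
4. *Exit.* Let $\Pi_j$ project onto $\mathcal I_j$, and take $P_j$ from Lemma 6 for $X_1,\dots,X_t$. Remove the support of $P_j$ from $\mathcal I_j$ to obtain $\mathcal I_{j+1}$. With $H_j=P_j-\alpha\Pi_j$, set
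$$M_t=v_jv_j^*+H_j.$$

Entry and exit steps are *heavy* and have $w_t=1/(8N)$. All other steps are *light* and have $w_t=\zeta$. The total weight is at most $1/4+p\zeta\le1/2$.

Let $t\ge2$. If $M_t$ has an $H$ term, that term was chosen at step $t-1$ or $t$, so it is orthogonal to $X_1,\dots,X_{t-1}$. The rest of $M_t$ is PSD. It is bounded above by twice the sum of the projectors onto the fresh choices of steps $t-1$ and $t$. Its inner product with $\sigma_{t-1}$ is therefore at most $4\zeta$.

By Lemma 5 there is a Hermitian $\Gamma_t$ with $\|\Gamma_t\|\le4\zeta$ such that

$$
B_t:=\tfrac1{32}(M_t-\Gamma_t)\quad\text{satisfies}\quad\langle B_t,X_s\rangle=0\ \text{ for all }s<t. \tag{15}
$$

For $t=1$ take $\Gamma_1=0$. We answer query $X_t$ with the value and gradient of $f_t$. The final instance is $f:=f_p$.

**Validity.** Write $M_t=M_t^+-M_t^-$. Here $M_t^-$ is the matrix $\alpha\Pi_j$ or $I/(4N)$ subtracted in the $H$ term, and $M_t^-=0$ for light steps. Both parts are PSD.

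Bound each delay matrix by $2E_{j,k-1}E_{j,k-1}^*+2E_{j,k}E_{j,k}^*$. Each block projector is then counted at most four times in $\sum_tM_t^+$. The $P_j$ have disjoint supports, and each is counted at most twice. Hence

$$
\sum_tM_t^+\preceq4I,\qquad\sum_tM_t^-\preceq2N\alpha I=I,\qquad\sum_t\|\Gamma_t\|\le4p\zeta\le1 .
$$

Since $1/r_t\le2$, we get $(1-\frac{10}{32})I\preceq J_t\preceq(1+\frac4{32})I$.

For heavy steps, $B_t/w_t\succeq-\frac N4(\alpha+4\zeta)I\succeq-\frac14I$. For light steps, $B_t/w_t\succeq-\frac18I$. So (12) holds at every step.

By Lemma 4 and (15), $f$ and $f_t$ have the same value and gradient at $X_t$. Thus the method, when run on $f$, makes the same queries and returns $\widehat X$.

**A nearly optimal point.** By Lemma 6,

$$
|\mathcal I_{N+1}|\ge D-N(\alpha D+p+1)=D/2-N(p+1)>0 .
$$

Let $u$ be a coordinate vector from $\mathcal I_{N+1}$, and define

$$
y_j=E_{j,0}q_j+K^{-1/2}\sum_{k=1}^KE_{j,k}q_j,\qquad X^\circ=\frac1{4N}\sum_{j=1}^Ny_jy_j^*+\frac12uu^*.
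$$

As $\|y_j\|^2=2$, we have $X^\circ\in\mathcal D_d$.

Every delay and filter matrix annihilates $u$ and all the $y_j$. Moreover,

$$
\langle E_{j,0}E_{j,0}^*,X^\circ\rangle=v_j^*X^\circ v_j=\frac1{4N}\quad(1\le j\le N),\qquad\langle H_j,X^\circ\rangle=-\frac1{4N}\quad(0\le j\le N).
$$

So $\langle M_t,X^\circ\rangle=0$, and hence $|\langle B_t,X^\circ\rangle|\le\zeta/8$, for all $t$. In (13) we then have $|\beta|/\gamma\le\zeta/4$ and $w_t,r_t\ge\zeta$. By (11), each of the two terms is at most $\zeta/16$. Therefore

$$
f_\star\le f(X^\circ)\le p\zeta/8. \tag{16}
$$

**The returned point.** Let

$$
\mu_t=\langle M_t,\widehat X\rangle,\qquad x_j=\langle E_{j,0}E_{j,0}^*,\widehat X\rangle,\qquad z_j=v_j^*\widehat Xv_j .
$$

The vector $v_N$ was fresh at step $p-1$, and $\widehat X\preceq\sigma_{p-1}$. Hence $z_N\le\zeta$.

Add the $\mu_t$ of all entry steps, and subtract those of the first $N-1$ exit steps. The terms $H_1,\dots,H_{N-1}$ cancel, leaving $\sum_j(x_j-z_j)+z_N-1/(4N)$. Thus

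$$
\frac1{4N}-\zeta\le\sum_{t\text{ heavy}}|\mu_t|+\sum_{j=1}^N(x_j-z_j). \tag{17}
$$

Fix a stage $j$ and put $W_k=Q_jE_{j,k}^*\widehat X^{1/2}$. Then $\|W_0\|_F^2=x_j-z_j$. Delay step $k$ has $\mu_t\ge\|c_kW_{k-1}-W_k\|_F^2$, and the filter step has $\mu_t=\|W_K\|_F^2$. Since

$$
K^{-1/2}W_0=\sum_{k=1}^K(c_kW_{k-1}-W_k)+W_K,
$$

Cauchy–Schwarz bounds $x_j-z_j$ by $K(K+1)\le2N$ times the sum of $\mu_t$ over the light steps of stage $j$. Substituting into (17),

$$
\frac1{4N}-\zeta\le\sum_{t\text{ heavy}}|\mu_t|+2N\sum_{t\text{ light}}|\mu_t|. \tag{18}
$$

Now drop the second term of (13), and use (11), $\gamma\le3/2$ and $|\beta|\ge(|\mu_t|-4\zeta)/32$. For any $\lambda_t\in[0,1/2]$, this gives

$$
f(\widehat X)\ge\sum_t\Big(\frac{\lambda_t(|\mu_t|-4\zeta)}{48}-\lambda_t^2w_t\Big).
$$

Take $\lambda_t=\lambda:=1/(96N)$ on heavy steps and $\lambda_t=2N\lambda=1/48$ on light steps. The heavy weights sum to $1/4$, so (18) yields

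$$
f(\widehat X)\ge\frac\lambda{48}\Big(\frac1{4N}-\zeta\Big)-\frac{\lambda^2}4-\frac{p\zeta}{12}\ge\frac1{(192N)^2}-\frac{p\zeta}8 .
$$

Finally, use (16), $p\zeta=(192N)^{-2}$ and $N^2\le16T^{4/3}$:

$$
f(\widehat X)-f_\star\ge\frac1{2(192N)^2}\ge2^{-21}T^{-4/3}.\qquad\blacksquare
$$

**Remark 1.** By Lemma 4, the matrices $w_1A_1,\dots,w_pA_p,r_pJ_p$ form a quantum measurement. The weights are rational. Up to an additive constant, the hard objective is therefore the average negative log-likelihood of a finite sample of outcomes of that measurement.

### 5.2 Randomized Methods

Call an oracle *$\xi$-accurate* if each returned value is within $\xi$ of $f(X)$, and each returned gradient is within $\xi$ of $\nabla f(X)$ in operator norm.

**Theorem 3 (Randomized Methods).** *There is an absolute constant $C$ such that the following holds for all $T\ge1$, $\xi\in(0,1]$ and $d\ge CT^{12}/\xi^2$. For every randomized method with $T$ queries in $\mathcal D_d$, there are an instance of (1) and a $\xi$-accurate oracle for which $f(\widehat X)-f_\star\ge2^{-21}T^{-4/3}$ with probability at least $1/2$.*

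*Proof.* Keep $K,N,p,\alpha,\zeta$ and the weights from Theorem 2. Take $b=\lceil4p^3/(\xi\zeta)\rceil$ and a reservoir of size $D\ge9b^2$. This fits in dimension $O(K^{35}/\xi^2)$.

Set every $\Gamma_t=0$, and make the choices at random:

- Each block is uniform in its pool.
- Each $q_j$ is a uniform standard basis vector.
- Each $P_j$ projects onto a Haar-random subspace of the range of $\Pi_j$, of dimension $\lfloor\alpha D_j\rfloor$. Here $\Pi_1$ projects onto the reservoir, $\Pi_{j+1}=\Pi_j-P_j$, and $D_j=\operatorname{rank}\Pi_j\ge D/2$.

The proofs of (12) and (16) are unchanged, with $u$ a unit vector in the range of $\Pi_{N+1}$. The lower bound on $f(\widehat X)$ is unchanged whenever $z_N\le\zeta$.

Let $O_t$ be the matrix chosen at step $t$, namely $E_{j,k}E_{j,k}^*$, $v_jv_j^*$ or $H_j$. For any $X\in\mathcal D_d$ determined before that choice,

$$
\mathbb E|\langle O_t,X\rangle|\le1/b .
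$$

This is immediate for blocks and vectors. For $H_j$, the mean of $\langle H_j,X\rangle$ is at most $1/D_j$ in absolute value. The second-moment formula for a Haar projector of rank $k$ bounds the variance by

$$
\frac{k(D_j-k)}{D_j(D_j^2-1)}\|X\|_F^2\le\frac1{D_j}.
$$

So $\mathbb E|\langle H_j,X\rangle|\le2/\sqrt{D_j}\le1/b$.

Consider the run in which query $s$ is answered using $f_s$. There, $X_s$ depends only on the method's coins and the choices before step $s$. By Markov's inequality, with probability at least $1/2$,

$$
|\langle O_t,X_s\rangle|\le\zeta':=2p^2/b\le\xi\zeta/(2p)\qquad\text{for all }s\le t .
$$

On this event $z_N\le\zeta$, so the error of $\widehat X$ is as claimed. Also $|\langle B_t,X_s\rangle|\le\zeta'/8$ for all $t>s$. By (11), (12) and $w_t,r_t\ge\zeta$, each term in (13) and (14) then has size at most $\zeta'/\zeta$ at $X_s$. Summing over $t>s$ shows that every answer is within $2p\zeta'/\zeta\le\xi$ of the truth.

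Define the oracle to answer query $s$ using $f_s$ when that answer is $\xi$-accurate, and using $f$ otherwise. On the event above, it produces the run just analyzed. Averaging over the random choices gives one fixed instance and oracle. $\blacksquare$

## 6 Discussion and Conclusion

Multiplicative methods [14, 23] use one matrix both to accumulate gradients and to form the estimate, and they converge at rate $1/T$. Algorithm 1 separates these roles. The entropy keeps the dependence on $d$ logarithmic, and the factored subproblem corrects the rotations that the entropic update introduces. Theorems 1 and 2 together show that the deterministic first-order complexity of Problem (1) is $\widetilde\Theta(\varepsilon^{-3/4})$ once $d$ exceeds a fixed polynomial in $1/\varepsilon$, where the notation hides powers of $\log(d/\varepsilon)$.

The lower bounds concern the value and gradient oracle. They do not constrain methods that read individual $A_i$, such as [20], or guarantees that are polynomial in $d$. The hard instances use noncommuting matrices, so they give no lower bound for the diagonal case. We have not determined the exact logarithmic factors, nor the complexity of randomized methods with an exact oracle.

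## APPENDIX: Proof of Lemma 1

*Proof.* Write $Y=Y^s_{k-1}=VV^*$. Let $U$ be the computed factor, and put $X=X(U)=X^s_k$ and $R=R(U)$.

We first bound the error of the inner solver. By (6), the minimizer of $h$ satisfies $U_\star=(I+R_\star)^{-1}V$, where $R_\star=R(U_\star)\succeq-\frac12I$ by Lemma 2. Since $|r/(1+r)|\le1$ for $r\ge-1/2$,

$$
\|V-U_\star\|_F^2\le\|V\|_F^2=\operatorname{tr}Y\le3m .
$$

Smoothness, Lemma 3 and the choice of $\ell_s$ now give

$$
\tfrac12\|\nabla h(U)\|_F^2\le L_s\big(h(U)-h(U_\star)\big)\le3mL_s^2e^{-\ell_s/\sqrt{L_s}}\le\frac1{mS}. \tag{19}
$$

Let $Z=(I+R)U-V=\frac12\nabla h(U)$. Expanding the square,

$$
\operatorname{tr}\big(Z^*(I+R)^{-1}Z\big)=\langle R,UU^*\rangle+\|U-V\|_F^2-\operatorname{tr}Y+\langle Y,(I+R)^{-1}\rangle .
$$

Since $(I+R)^{-1}\preceq2I$, (19) bounds the left side by $1/(mS)$.

Let $Y'=\exp(\log Y-R)$. The Golden–Thompson inequality, together with $e^{-r}\le1/(1+r)$ for $r>-1$, gives

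$$
\operatorname{tr}Y'\le\langle Y,e^{-R}\rangle\le\langle Y,(I+R)^{-1}\rangle .
$$

Combining the last two displays,

$$
\langle R,UU^*\rangle\le\operatorname{tr}Y-\operatorname{tr}Y'+\frac1{mS}. \tag{20}
$$

By the definition of $\Psi$,

$$
\Psi(Y)-\Psi(Y')=-\langle R,X_\star\rangle+\operatorname{tr}Y-\operatorname{tr}Y' .
$$

Also $Y^s_k=Y'+\delta I$, so $\Psi(Y^s_k)\le\Psi(Y')+d\delta=\Psi(Y')+1/(mS)$. With (20), this yields

$$
\langle R,UU^*-X_\star\rangle\le\Psi(Y)-\Psi(Y^s_k)+\frac2{mS}. \tag{21}
$$

Finally, compare $X$ with $X'=(1-\theta_s)\widetilde X^{s-1}+\theta_sX_\star$. Since $\phi$ is convex, $\phi(X_\star)=0$ and $\nabla\phi(X)=R/\eta_s$,

$$
\phi(X)\le\phi(X')+\langle\nabla\phi(X),X-X'\rangle\le(1-\theta_s)\phi(\widetilde X^{s-1})+\frac1{a_s}\langle R,UU^*-X_\star\rangle .
$$

Multiply by $a_s$ and apply (21). Since $(1-\theta_s)a_s\le a_{s-1}$ and $\phi\ge0$, we obtain (8). $\blacksquare$
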